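\documentclass{article}

\usepackage{amsmath, amssymb, mathtools, amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem*{remark}{Remark}
\newtheorem*{theoremintro}{Theorem}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathbf X}
\newcommand{\SG}{\mathcal S_{\mathcal G}}
\newcommand{\CP}{\mathcal C_{\mathcal B}^{+}}
\newcommand{\CPP}{\mathcal C_{\mathcal B}^{++}}
\newcommand{\rpair}{\rho_{\mathrm{pair}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Block Pseudo-likelihood Estimators for Graphical Models:\\ Sample Size up to a Constant Factor}
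\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pseudo-likelihood methods replace the Gaussian likelihood of a graphical model by a product of conditional densities. We ask how many additional observations this costs. For the usual single-site estimators the cost can be quadratic: on some graphs the maximum likelihood estimator exists almost surely with about $2\sqrt m$ observations, while \textsc{concord} and \textsc{conspace} almost surely fail to exist with $m$. We study block pseudo-likelihoods for mean-zero data with a density. For every graph and every family of blocks covering the variables, we determine the sample size needed for almost sure existence and uniqueness, up to a universal constant factor. It is of the order of the Gaussian threshold $\gamma$ plus the degeneracy of the graph formed by the edges that lie in no block. In particular, the convex estimator whose blocks are the edges and vertices never needs more than $100(\gamma+1)$ observations. Some constant loss is unavoidable: on an explicit sequence of graphs, every family of blocks of size $o(\gamma)$ needs at least $(5/4-o(1))\gamma$ observations.
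\end{abstract}

\section{Introduction}

A sparse graphical model can be fitted from far fewer observations than it has variables. For the Gaussian maximum likelihood estimator (\textsc{mle}) of \citet{dempster}, the number of observations that guarantees existence with probability one is a graph invariant $\gamma$, called the maximum likelihood threshold or weak Gaussian rank \citep{uhler,gs,bs,bdgnst}. The pseudo-likelihood of \citet{besag} avoids the determinant in the Gaussian likelihood, and underlies the estimators \textsc{space} \citep{peng} and \textsc{concord} \citep{kor}. It is natural to ask whether this convenience is paid for in observations.

\citet{rr} took up this question. They showed that \textsc{concord} and the convex form \textsc{conspace} of \textsc{space} need the same number $\rho$ of observations for existence and uniqueness, and that $\gamma\le\rho\le\delta+1$, where $\delta$ is the graph degeneracy. They also suggested that $\rho$ and $\gamma$ are essentially equal in practice. Over all graphs, however, the two can be far apart: $\rho$ can be of order $\gamma^2$ (Proposition~\ref{prop::single}). The question then becomes whether \emph{any} pseudo-likelihood built from small conditional densities keeps pace with the \textsc{mle} on every graph, and if so, which ones do.

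We answer this for all block pseudo-likelihoods of the Gaussian graphical model. Let $\B$ be any family of sets of variables, called blocks, that covers all the variables. The associated objective multiplies the conditional densities of the blocks given their complements. Let $\rho_\B$ be the number of observations needed for a unique optimizer to exist almost surely, when the data matrix has a density. Let $\G_\B$ consist of the edges of the graph $\G$ that are contained in no block.

\begin{theoremintro}
For every $\G$ and every $\B$,
\[
\max\{\gamma(\G),\ \delta(\G_\B)/2\}\ \le\ \rho_\B(\G)\ \le\ \delta(\G_\B)+100\,(\gamma(\G)+1).
\]
\end{theoremintro}

Up to a constant factor, then, the uncovered edges account for the whole loss. Further enlargement of blocks that already cover the edges gains at most a constant factor. The simplest such choice uses the edges and vertices themselves as blocks. Its objective is convex and involves no determinant or inverse of order greater than two. Write $\rpair$ for its sample size requirement.

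\begin{theoremintro}
For every graph, $\gamma\le\rpair\le100\,(\gamma+1)$.
\end{theoremintro}

The constant does not depend on the number of variables or on their degrees. It cannot be replaced by $1$, even asymptotically and even with much larger blocks.

\begin{theoremintro}
There is a sequence of graphs with $\gamma\to\infty$ on which $\rho_\B\ge(5/4-o(1))\,\gamma$ whenever all blocks have size $o(\gamma)$.
\end{theoremintro}

We have not determined the best asymptotic constant for $\rpair/\gamma$. These results place it between $5/4$ and $100$.

Section~\ref{section::prelims} fixes notation and discusses earlier work. Section~\ref{section::general} gives a criterion for existence and uniqueness, together with a structure theorem for the directions along which an estimator can escape. Section~\ref{section::ranks} states the sample size bounds. All proofs are in Appendix~\ref{section::proofs}, and Appendix~\ref{section::compute} describes a linear algebraic certificate of existence.

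\section{Preliminaries, Notation, and Literature Review}\label{section::prelims}

Let $\G=(V,E)$ be a graph on $p$ vertices. The data matrix $\X\in\R^{n\times p}$ has one row for each observation and a column $x_v$ for each $v\in V$. The mean is taken to be zero, and $S=\X^\top\X/n$. We write $\SG$ for the space of symmetric matrices whose off-diagonal entries vanish outside $E$. The degeneracy $\delta(\G)$ is the largest minimum degree of a subgraph of $\G$.

A matrix is \emph{generic} if its entries are algebraically independent over $\Q$. If $\X$ has a density then it is generic almost surely. Normality of the data is never needed. Define
\[
K_\X\coloneqq\{\Omega\in\SG:\X\Omega=0\}.
\]
As in rigidity theory, we call the elements of $K_\X$ \emph{stresses}.

A \emph{block family} is a collection $\B$ of nonempty subsets of $V$ with union $V$. Let $\CP$ and $\CPP$ be the cones of all $\Omega\in\SG$ such that $\Omega_{BB}\succeq0$, respectively $\Omega_{BB}\succ0$, for every $B\in\B$. Under a centered Gaussian law with precision matrix $\Omega$, the variables in $B$ given the others have precision $\Omega_{BB}$, and the residual of an observation $x$ is $\Omega_{BB}^{-1}\Omega_{B\cdot}x$. Up to constants, the negative log pseudo-likelihood is therefore
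\begin{equation}\label{eq::objective}
\mathrm P_\B(\Omega)\coloneqq\sum_{B\in\B}\Big\{-\log|\Omega_{BB}|+\tr\big(\Omega_{BB}^{-1}\Omega_{B\cdot}\,S\,\Omega_{\cdot B}\big)\Big\},\qquad\Omega\in\CPP.
\end{equation}
Such objectives are standard composite likelihoods \citep{besag,lindsay,ho}. The family $\{V\}$ gives the Gaussian \textsc{mle}. The family of singletons gives \textsc{conspace}, up to a rescaling of $\Omega$. The family of all edges and singletons gives what we call the \emph{pair estimator}.

The closest earlier work is that of \citet{rr}, which treats the singleton family and compares it with $\{V\}$. On the Gaussian side, \citet{uhler} and \citet{gs} bounded $\gamma$ by the generic completion rank $\ell\le\delta+1$, which is the least $n$ for which $K_\X=\{0\}$ generically. \citet{bs} showed that $\ell$ can be of order $\gamma^2$ for complete bipartite graphs. \citet{bdgnst} bounded $\gamma$ from below using globally rigid subgraphs; see \citet{bernstein} for a recent survey. Combined with the theorems of \citet{mader} and \citet{villanyi} on highly connected graphs, their bound gives $\delta=O(\gamma^2)$. The resulting estimate $\rho_\B\le\ell=O(\gamma^2)$ is the best general comparison that we know how to extract from earlier work. No argument that passes through $\ell$ can improve its order.

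Our proofs borrow several ideas. The orthogonality of stresses and flexes goes back to \citet{connelly}. Counting rank along a random ordering of the vertices is the method of \citet{villanyi}. The quadratic identity for the stresses of a bipartite graph is due to \citet{br}, and the choice of a minimal set with small boundary follows the pattern of \citet{mader}. The two substantial results that we use without proof are stated in Appendix~\ref{section::cited}.

\section{General Characterization of Solutions}\label{section::general}

The first lemma extends the criteria of \citet[Lemmas 1 and 2]{rr} to arbitrary blocks.

\begin{lemma}\label{lemma::criterion}
For any $\X$ and any block family $\B$, the objective $\mathrm P_\B$ is convex. It has a unique minimizer on $\CPP$ if and only if
\[
K_\X\cap\CP=\{0\}.
\]
If some $\Phi\in K_\X\cap\CP$ has a nonzero diagonal entry, then $\mathrm P_\B$ is unbounded below.
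\end{lemma}

Thus the \textsc{mle} fails when some nonzero stress is positive semidefinite, and the pair estimator fails when some nonzero stress has positive semidefinite $2\times2$ principal submatrices. The second condition on a matrix is much weaker than the first. Moreover, for $\gamma\le n<\ell$ the space $K_\X$ may be very large. The next theorem, which is the main step of the paper, describes what its elements must look like.

\begin{theorem}[Structure of stresses]\label{theorem::structure}
Put $d=\gamma(\G)+1$. Let $\X$ be generic with $n\ge100d$ rows, and let $\Omega\in K_\X$ be nonzero. Then there are disjoint sets $I,J,C\subseteq V$, with $|C|\le36d$ and $\Omega_{IJ}\ne0$, such that the rows of $\Omega$ indexed by $I$ are supported on $J\cup C$, and the rows indexed by $J$ are supported on $I\cup C$.
\end{theorem}

In other words, after $O(\gamma)$ variables are deleted, every nonzero stress has a nonzero direct summand that is bipartite and has zero diagonal. A block of size two is enough to rule out an edge of such a summand, because every $\Omega\in\CP$ satisfies
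\begin{equation}\label{eq::zero}
\Omega_{vv}=0\quad\Longrightarrow\quad\Omega_{uv}=0\ \text{ whenever $u$ and $v$ lie in a common block.}
\end{equation}
This implication is the only property of $\CP$ that our upper bound uses.

\section{Block pseudo-likelihood ranks}\label{section::ranks}

\begin{definition}[Block rank]
$\rho_\B(\G)$ is the least $n\ge1$ such that $\mathrm P_\B$ has a unique minimizer on $\CPP$ for almost every $\X\in\R^{n\times p}$.
\end{definition}

By Lemma~\ref{lemma::criterion} the same then holds for all larger $n$. We write $\gamma$, $\rho$ and $\rpair$ for the ranks of the \textsc{mle}, of \textsc{conspace} and of the pair estimator. By \citet[Lemma 3]{rr}, $\rho$ is also the rank of \textsc{concord}.

\begin{definition}[Hollow rank]
For a graph $\HH$ on $V$, $h(\HH)$ is the least $n\ge0$ such that, for generic $\X\in\R^{n\times p}$, no nonzero $\Omega\in\mathcal S_\HH$ with zero diagonal satisfies $\X\Omega=0$.
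\end{definition}

The hollow rank is a purely linear algebraic quantity. For the graph $\G_\B$ of uncovered edges, it is the sample size at which least squares determines the uncovered entries of $\Omega$ when all the other entries are known.

\begin{theorem}[Upper and lower bounds]\label{theorem::bounds}
For every graph $\G$ and block family $\B$,
\[
\max\{\gamma(\G),\ h(\G_\B)\}\ \le\ \rho_\B(\G)\ \le\ h(\G_\B)+100\,(\gamma(\G)+1).
\]
Moreover $\delta(\G_\B)/2\le h(\G_\B)\le\delta(\G_\B)$.
\end{theorem}

Two consequences are immediate.

\begin{corollary}
For every $\G$ and $\B$, the ratio $\rho_\B(\G)/\big(\gamma(\G)+\delta(\G_\B)\big)$ lies between $1/3$ and $200$. Hence, along any sequence of graphs and block families, $\rho_\B=O(\gamma)$ if and only if $\delta(\G_\B)=O(\gamma)$.
\end{corollary}

\begin{corollary}\label{cor::pair}
If every edge lies in a block, then $\gamma\le\rho_\B\le\rpair\le100\,(\gamma+1)$.
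\end{corollary}

The following example adds one vertex to the complete bipartite graphs studied by \citet{bs}. It shows that the single-site estimators can lose existence, and not only uniqueness, with probability one.

\begin{proposition}\label{prop::single}
For the complete tripartite graph $K_{1,m,m}$ we have $\gamma\le\rpair\le\lceil2\sqrt m\rceil+1$. For every $n\le m$, the \textsc{concord} and \textsc{conspace} objectives are almost surely unbounded below.
\end{proposition}

For $m=100$, the pair estimator exists with $21$ observations, whereas the single-site estimators do not exist with $100$.

\begin{remark}
The graph $K_{1,m,m}$ is $(m+1)$-connected. So the lower bound by subgraph connectivity, which \citet{bendavid} proves for the rank defined through all data in general position, does not hold for the almost sure rank $\gamma$, for which it is stated in \citet{rr}. Likewise $\rho\ge m/2>\gamma$ for $K_{m,m}$ with $m$ large, contrary to the equality listed there. We use neither statement.
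\end{remark}

The last theorem shows that a multiplicative constant is needed in Corollary~\ref{cor::pair}.

\begin{theorem}[Small blocks cannot attain the Gaussian rank]\label{theorem::gap}
For every $t\ge1$ there is a graph on $4t(4t+1)$ vertices such that
\[
\gamma\le4t+\lceil2\sqrt t\rceil\qquad\text{and}\qquad\rho_\B>5t-b
\]
for every $b\le t$ and every family $\B$ whose blocks have size at most $b$.
\end{theorem}

\appendix

\section{Proofs of main results}\label{section::proofs}

After proving Lemma~\ref{lemma::criterion}, we turn to Theorem~\ref{theorem::structure}. Appendices~\ref{section::flexes} and~\ref{section::count} show that a graph of large minimum degree contains a large set with small boundary which either moves rigidly or is almost bipartite. The bound on $\gamma$ will exclude the first possibility. Appendix~\ref{section::quadratic} supplies the tool that makes a stress exactly bipartite in the second.

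\subsection{The existence criterion}

\begin{proof}[Proof of Lemma~\ref{lemma::criterion}]
For $\Omega\in\SG$ let
\[
q(\Omega)=\frac1n\sum_{B\in\B}\ \sup_{T\in\R^{n\times B}}\Big\{2\tr(T^\top\X\Omega_{\cdot B})-\tr(T\Omega_{BB}T^\top)\Big\}\in[0,\infty].
\]
On $\CPP$ this equals the sum of the trace terms in \eqref{eq::objective}. Being a supremum of linear functions, $q$ is lower semicontinuous, positively homogeneous and subadditive. In particular $\mathrm P_\B$ is convex. Also, $q(\Phi)=0$ exactly when $\X\Phi_{\cdot B}=0$ and $\Phi_{BB}\succeq0$ for all $B$, that is, when $\Phi\in K_\X\cap\CP$.

Suppose that $\Phi\ne0$ is such a matrix. For any $\Omega\in\CPP$ and $s>0$ we have $q(\Omega+s\Phi)\le q(\Omega)$, and none of the block determinants decreases. So there is no unique minimizer. If $\Phi$ has a nonzero diagonal entry, one of the determinants tends to infinity with $s$, and $\mathrm P_\B$ is unbounded below.

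Suppose instead that $K_\X\cap\CP=\{0\}$. By compactness of the unit sphere, $q(\Omega)\ge c\|\Omega\|$ for some $c>0$. The log-determinants grow at most logarithmically, so the sublevel sets of $\mathrm P_\B$ are bounded. On a sublevel set each $|\Omega_{BB}|$ is then bounded away from zero. The sublevel sets are thus compact subsets of $\CPP$, and a minimizer exists. Two minimizers have the same blocks $\Omega_{BB}$, by strict convexity of $-\log|\cdot|$. When these blocks are fixed, $q$ is a strictly convex function of $\X\Omega$. The difference of two minimizers therefore lies in $K_\X\cap\CP$, and is zero.
\end{proof}

\subsection{Two results from rigidity theory}\label{section::cited}

In Appendices~\ref{section::cited}--\ref{section::count}, a graph $\HH$ may have loops. The neighborhood $N(v)$ contains $v$ exactly when $v$ has a loop. Let $Z\in\R^{k\times V(\HH)}$ have columns $z_v$. A \emph{stress} of $(\HH,Z)$ is a symmetric matrix $\Omega$, supported on the edges and loops, with $Z\Omega=0$. A \emph{flex} is a matrix $Y\in\R^{k\times V(\HH)}$ whose columns satisfy
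\[
z_u^\top y_v+z_v^\top y_u=0\qquad\text{for every edge or loop }uv.
\]

\begin{fact}\label{fact::rigid}
Let $d\ge2$. Let $\HH$ be a subgraph of $\G$ with at least $d$ vertices, with a loop added at each vertex, and let $Z$ be generic with $d$ rows. If every flex of $(\HH,Z)$ has the form $AZ$ with $A$ skew-symmetric, then $\gamma(\G)\ge d$.
\end{fact}

Here is the translation to the published statements. If $\HH$ has $q$ vertices and $e$ edges other than loops, its flex space has dimension $(d-1)q-e$ plus the dimension of its stress space. Dividing each column of $Z$ by its last entry identifies the stresses with the equilibrium stresses of a generic framework in $\R^{d-1}$. So the flex space has the same dimension as the space of infinitesimal motions of that framework, and the hypothesis says that the subgraph is generically rigid in $\R^{d-1}$. For $d=2$ it then has an edge, and $\gamma\ge2$. For $d\ge3$, a graph that is rigid in $\R^{d-1}$ is globally rigid in $\R^{d-2}$ \citep{jordan}. A subgraph on at least $d$ vertices that is globally rigid in $\R^{d-2}$ forces $\gamma\ge d$ \citep[Theorem 1.18 of the arXiv version]{bdgnst}.

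\begin{fact}[\citealp{whiteley}]\label{fact::scene}
Let $(z_v)_{v\in V}$ be generic vectors in $\R^d$, let $\M$ be a finite set, and let $F\subseteq V\times\M$. The equations
\[
\eta_v=\xi_M^\top z_v,\qquad(v,M)\in F,
\]
in the unknowns $\eta_v\in\R$ and $\xi_M\in\R^d$ are linearly independent if and only if every nonempty $F'\subseteq F$ satisfies $|F'|\le|V(F')|+d\,|\M(F')|-d$. Here $V(F')$ and $\M(F')$ are the two projections of $F'$.
\end{fact}

This is usually stated with the last coordinate of each $z_v$ equal to one. Rescaling $z_v$ and $\eta_v$ gives the form above.

\subsection{Flexes in consecutive dimensions}\label{section::flexes}

Fix $\HH$, an integer $d\ge2$ and a generic matrix $Z\in\R^{2d\times V(\HH)}$. Let $Z_k$ consist of its first $k$ rows, and call a flex of $(\HH,Z_k)$ a \emph{$k$-flex}. Let $\mathcal Y_k\subseteq\R^{V(\HH)}$ be spanned by the rows of $Z_k$ and the rows of all $k$-flexes. For a vertex set $T$, let $f_k(T)$ be the dimension of the restriction of $\mathcal Y_k$ to $T$. This function increases with $T$, and $f_k(T)\ge\min\{|T|,k\}$.

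These spaces have bases given by rational functions of $Z_k$ over $\Q$. Hence their dimensions are the same at all generic matrices, and near a generic matrix they have constant dimension and vary smoothly. In particular, any element of one of them extends to a smooth local section.

\begin{lemma}\label{lemma::order}
Order the vertices of $\HH$, and let $N^-(v)=\{u\in N(v):u\le v\}$. Then
\[
\sum_vf_k(N^-(v))\le k\,|V(\HH)|.
\]
\end{lemma}

\begin{proof}
Let $\Omega$ be a stress and $Y$ a flex of $(\HH,Z_k)$. For any direction $\dot Z$, extend $Y$ to a smooth family of flexes $Y(s)$ of $Z_k+s\dot Z$. Because $\Omega$ is supported on the edges and loops, $\tr\big(\Omega(Z_k+s\dot Z)^\top Y(s)\big)=0$. Differentiating at $s=0$ and using $\Omega Z_k^\top=0$ gives $\tr(\Omega\dot Z^\top Y)=0$. Thus $Y\Omega=0$, and every column of every stress is orthogonal to $\mathcal Y_k$.

Filter the stress space by the last vertex of the support. If a stress is supported on $\{u:u\le v\}$, its column $v$ is supported on $N^-(v)$, and so lies in a fixed space of dimension $|N^-(v)|-f_k(N^-(v))$. If $\HH$ has $e$ edges and loops, the stress space therefore has dimension at most $e-\sum_vf_k(N^-(v))$. Counting equations shows that its dimension is at least $e-k|V(\HH)|$.
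\end{proof}

Call $T$ \emph{flat} if for every $d$-flex $Y$ there is a $d\times d$ matrix $A$ such that $Y$ and $AZ_d$ agree on $T$. If $|T|\ge d$, this is equivalent to $f_d(T)=d$. Let $\beta(T)$ be the largest size of a flat subset of $T$.

\begin{lemma}\label{lemma::growth}
For every vertex set $T$,
\[
f_{2d}(T)\ge\min\{\,|T|,\ \ 3d,\ \ 2d+|T|-\beta(T)\,\}.
\]
\end{lemma}

\begin{proof}
Let $R_k$ be the space of vectors supported on $T$ and orthogonal to $\mathcal Y_k$, so that $\dim R_k=|T|-f_k(T)$. A flex remains a flex when a row is added to the configuration and a zero row to the flex. Hence $R_k\subseteq R_{k-1}$. The $k$th row of $Z$ is orthogonal to $R_k$, and is generic over the field of definition of $R_{k-1}$. Consequently, for every $T$,
\begin{equation}\label{eq::step}
f_k(T)<|T|\quad\Longrightarrow\quad f_{k-1}(T)\le f_k(T)-1.
\end{equation}

Suppose that $R_k\ne0$ and $f_{k-1}(T)=f_k(T)-1$. Let $T'$ be the union of the supports of the vectors in $R_k$. We claim that $f_k(T')=k$.

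For $a\le k$, define $R^{(a)}$ in the same way as $R_{k-1}$, but from $Z_k$ with row $a$ deleted. It contains $R_k$ with codimension one. So $R^+=\sum_aR^{(a)}$ has dimension at most $\dim R_k+k$. Extend a vector $\lambda\in R_k$ to a smooth local section $\lambda(\cdot)$. When only row $a$ of $Z_k$ is varied, the section stays in $R^{(a)}$. All its first derivatives at $Z_k$ therefore lie in $R^+$.

Now let $D_s$ be the diagonal matrix that multiplies coordinate $v$ by $e^s$ and fixes the others. The flexes of $Z_kD_s$ are the matrices $YD_s$ with $Y$ a $k$-flex, so $D_s\lambda(Z_kD_s)\in R_k$. Differentiating at $s=0$ shows that $\lambda_ve_v\in R^+$. Hence $\R^{T'}\subseteq R^+$, and $|T'|\le\dim R_k+k$. As $\dim R_k=|T'|-f_k(T')$, we obtain $f_k(T')\le k$. Any $k$ columns of $Z_k$ are independent, so $|T'|>k$, and the claim follows.

To prove the lemma we may assume that $f_{2d}(T)<|T|$. Then $|T|>2d$ and $f_d(T)\ge d$. By \eqref{eq::step}, each step from $k=d$ to $k=2d$ raises $f_k(T)$ by at least one. If each raises it by at least two, then $f_{2d}(T)\ge3d$. Otherwise the claim applies at some $k\in(d,2d]$, and gives
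\[
f_{2d}(T)\ge f_k(T)+2d-k=2d+|T|-|T'|.
\]
Applying \eqref{eq::step} repeatedly to $T'$ yields $f_d(T')\le d$. Thus $T'$ is flat, and $|T'|\le\beta(T)$.
\end{proof}

\subsection{A rigid or almost bipartite set with small boundary}\label{section::count}

\begin{lemma}\label{lemma::dichotomy}
Suppose that every vertex of the nonempty graph $\HH$ has a loop and satisfies $|N(v)|\ge27d$. Then one of the following holds.
\begin{enumerate}
\item[(i)] There is a set $I$ with $|I|>24d$ such that every $d$-flex agrees on $I$ with $AZ_d$ for some skew-symmetric $A$, every vertex outside $I$ has fewer than $d$ neighbors in $I$, and
\[
\sum_{v\in I}w_v\le6d,\qquad\text{where }w_v=\min\{1,|N(v)\setminus I|/d\}.
\]
\item[(ii)] There are sets $I,J$ with $|I|>24d$ such that
\[
\sum_{v\in I\cup J}w_v\le12d,\qquad\text{where }w_v=
\begin{cases}
\min\{1,|N(v)\setminus J|/d\},&v\in I\setminus J,\\
\min\{1,|N(v)\setminus I|/d\},&v\in J\setminus I,\\
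1,&v\in I\cap J.
\end{cases}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $z_v$ denotes a column of $Z_d$.

\emph{Step 1: types.} A \emph{type} is a linear map $M$ from the space of $d$-flexes of $\HH$ to $\R^{d\times d}$. Put
\[
V(M)=\{v:y_v=M(Y)z_v\text{ for all $d$-flexes }Y\},\qquad M^*(Y)=-M(Y)^\top.
\]
A flat set of at least $d$ vertices lies in $V(M)$ for exactly one type $M$. If $u\in N(v)\cap V(M)$, the flex equation gives $z_u^\top y_v=z_u^\top M^*(Y)z_v$. Therefore
\begin{equation}\label{eq::partner}
|N(v)\cap V(M)|\ge d\quad\Longrightarrow\quad v\in V(M^*).
\end{equation}
Let $\M$ be the set of types for which $V(M)$ or $V(M^*)$ has more than $24d$ elements. It is finite and closed under $M\mapsto M^*$. Let $\mu(v)$ be the number of $M\in\M$ with $v\in V(M)$. When $\mu(v)=1$ and $M$ is that type, put $t_v=|N(v)\setminus V(M^*)|$.

\emph{Step 2: few vertices have several types.} We show that
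\begin{equation}\label{eq::pins}
\sum_{v:\,\mu(v)\ge2}\mu(v)\le2d\,|\M|.
\end{equation}
Let $F=\{(v,M):M\in\M,\ v\in V(M)\}$. Suppose that some subset of $F$ violates the inequality in Fact~\ref{fact::scene}, and take a minimal one, $F'$. It involves at least two types. Its equations have rank at least $|F'|-1\ge|V(F')|+d|\M(F')|-d$. In the unknowns that occur in $F'$, the solution space thus has dimension at most $d$, so it consists of the solutions in which all the $\xi_M$ are equal. But for each $d$-flex $Y$ and each $a$, row $a$ of $Y$ together with row $a$ of the matrices $M(Y)$ is a solution. Hence the types in $F'$ coincide, a contradiction. It follows that $\sum_v(\mu(v)-1)_+=|F|-|V(F)|\le d|\M|$, which implies \eqref{eq::pins}.

\emph{Step 3: an enlarged graph.} For each $M\in\M$ add a set $W_M$ of $2d$ new vertices, and extend $Z$ generically. Join each vertex of $W_M$ to all of $V(M^*)\cup W_{M^*}$. This puts loops on $W_M$ exactly when $M=M^*$. Call the resulting graph $\HH^+$. Every $d$-flex $Y$ of $\HH$ extends to $\HH^+$ by setting $y_u=M(Y)z_u$ for $u\in W_M$. In particular, a set of old vertices that is flat in $\HH^+$ is flat in $\HH$.

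From now on $f=f_{2d}$, $\beta$ and $N^-$ refer to $\HH^+$, while $N$ still refers to $\HH$. Order the vertices by listing the sets $W_M$ one after another, followed by the old vertices in a uniformly random order. If $M\ne M^*$, the later of $W_M$ and $W_{M^*}$ contributes at least $4d^2$ to the sum in Lemma~\ref{lemma::order}. If $M=M^*$, then $W_M$ contributes at least $1+\dots+2d\ge2d^2$. There are $2d|\M|$ new vertices, so Lemma~\ref{lemma::order} with $k=2d$ gives
\begin{equation}\label{eq::budget}
\sum_{v\in V(\HH)}\mathbb E\big[f(N^-(v))-2d\big]\le2d^2|\M|.
\end{equation}

\emph{Step 4: the terms of \eqref{eq::budget}.} If $\mu(v)\ge2$, the term is nonnegative, since $N^-(v)$ contains at least $2d$ new vertices.

Let $\mu(v)=1$ and $v\in V(M)$. Take any $T\subseteq N(v)\setminus V(M^*)$ with $|T|\le d$. A flat subset of $W_{M^*}\cup T$ with more than $2d$ elements would contain $d$ vertices of $W_{M^*}$ and a vertex $u\in T$. On this subset the extension of each $d$-flex $Y$ would be given by the matrix $M^*(Y)$, forcing $u\in V(M^*)$. Hence $\beta(W_{M^*}\cup T)\le2d$, and Lemma~\ref{lemma::growth} gives $f(W_{M^*}\cup T)=2d+|T|$. Each element of $N(v)$ belongs to $N^-(v)$ either for a given order of the old vertices or for its reverse. Averaging over the two shows that the term of $v$ is at least $\frac12\min\{t_v,d\}$.

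Let $\mu(v)=0$. By \eqref{eq::partner}, no flat subset of $N(v)$ has more than $24d$ elements. The size $j$ of $N^-(v)$ is uniform on $\{1,\dots,|N(v)|\}$. We always have $f(N^-(v))\ge\min\{j,2d\}$, and Lemma~\ref{lemma::growth} gives $f(N^-(v))\ge3d$ when $j\ge25d$. So $|N(v)|$ times the term of $v$ is at least
\[
-d(2d-1)+d\,(|N(v)|-25d+1)>0.
\]

It now follows from \eqref{eq::budget} that $\M\ne\emptyset$ and
\begin{equation}\label{eq::bars}
\sum_{v:\,\mu(v)=1}\min\{1,t_v/d\}\le4d\,|\M|.
\end{equation}

\emph{Step 5: averaging.} Give $v$ weight $1$ if $\mu(v)\ge2$, and weight $\min\{1,t_v/d\}$ if $\mu(v)=1$. Let $w(M)$ be the total weight of $V(M)$. By \eqref{eq::pins} and \eqref{eq::bars}, $\sum_{M\in\M}w(M)\le6d|\M|$. Some $M\in\M$ therefore has $w(M)+w(M^*)\le12d$. Exchanging $M$ and $M^*$ if necessary, we may assume $|V(M)|>24d$. Take $I=V(M)$ and $J=V(M^*)$. If $M=M^*$, every $M(Y)$ is skew-symmetric, and (i) follows with the help of \eqref{eq::partner}. If $M\ne M^*$, we obtain (ii). In both cases the weights $w_v$ of the statement are at most the weights just assigned.
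\end{proof}

\subsection{Sparse quadratic relations}\label{section::quadratic}

Let $\X$ be generic and $\Omega\in K_\X$, and let $C\subseteq V$ with $|C|<n$. Choose a matrix $Q$ of full row rank $n-|C|$, with entries in the field $\Q(\X_{\cdot C})$, such that $Q\X_{\cdot C}=0$. Then $\bar\X=Q\X_{\cdot,V\setminus C}$ is generic, and
\begin{equation}\label{eq::project}
\bar\X\,\Omega_{V\setminus C,V\setminus C}=0.
\end{equation}
For any numbers $(\epsilon_v)_{v\in V\setminus C}$ it follows that
\begin{equation}\label{eq::sign}
\bar\X\sigma\bar\X^\top=0,\qquad\text{where }\sigma_{uv}=(\epsilon_u+\epsilon_v)\Omega_{uv}.
\end{equation}
The next lemma shows that this forces $\sigma=0$ when $\sigma$ is sparse enough.

\begin{lemma}\label{lemma::sparse}
Let $\bar\X$ be generic with $k$ rows, and let $\sigma\ne0$ be symmetric with $\bar\X\sigma\bar\X^\top=0$. Suppose that $\sigma$ has at most $\Delta$ nonzero entries in each column, and at most $e$ on or above the diagonal. Then $k^2\le2e+4\Delta^2$.
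\end{lemma}

\begin{proof}
We use the following consequence of the additivity of transcendence degree. If a generic point lies on a complex algebraic set defined over a field of transcendence degree $\tau$ over $\Q$, then the codimension of the set at that point is at most $\tau$.

Let $r=\rank\sigma$, let $L$ consist of $r$ independent columns of $\sigma$, and let $s=\rank(\bar\X L)=\rank(\bar\X\sigma)$. Write $\sigma=L\Gamma L^\top$ with $\Gamma$ symmetric and invertible. The row space of $\bar\X L$ is totally isotropic for $\Gamma$, so $s\le r/2$. The set $\{X:\rank(XL)\le s\}$ has codimension $(k-s)(r-s)$, and it is defined over a field of transcendence degree at most $r\Delta$. Hence $k-s\le2\Delta$.

The derivative of $X\mapsto X\sigma X^\top$ at $\bar\X$ is $\dot X\mapsto\dot X(\bar\X\sigma)^\top+(\bar\X\sigma)\dot X^\top$. Its image consists of the symmetric forms that vanish on the orthogonal complement of the column space of $\bar\X\sigma$. So $\{X:X\sigma X^\top=0\}$ has codimension at least $\binom{k+1}2-\binom{k-s+1}2$ at $\bar\X$. This set is defined over a field of transcendence degree at most $e$. Therefore $2e\ge k^2-(k-s)^2\ge k^2-4\Delta^2$.
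\end{proof}

\subsection{The structure theorem and the rank bounds}

\begin{proof}[Proof of Theorem~\ref{theorem::structure}]
Discard the vertices whose rows in $\Omega$ vanish, and continue to write $V$ for the rest. Add a loop at every vertex of the induced subgraph, and let $N(v)$ denote its neighborhoods. Each column of $\Omega$ is a nontrivial linear relation among generic vectors in $\R^n$. It therefore has more than $100d$ nonzero entries, and $|N(v)|>100d$.

\emph{A minimal set with small boundary.} For $U\subseteq V$ define
\[
c(U)=\sum_{v\in U}\min\Big\{1,\frac{|N(v)\setminus U|}{27d}\Big\}.
\]
Call $U$ admissible if $|U|>24d$ and $c(U)\le12d$. The set $V$ is admissible. Fix an admissible $U$ of least size, and write $c_v$ for the terms of $c(U)$. Some $c_v$ is less than $1$, so $|U|>73d$. If a vertex $v\in U$ had $|N(v)\cap U|<27d$, then $c_v=1$, and deleting $v$ would raise the other terms by less than $1$ in total. This would give a smaller admissible set. So Lemma~\ref{lemma::dichotomy} applies to the graph $\HH$ induced on $U$.

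\emph{Alternative (i) is impossible.} If $I=U$, Fact~\ref{fact::rigid} gives $\gamma\ge d$, contrary to the definition of $d$. Otherwise let $U'=U\setminus I$ and $D=\{v\in I:w_v=1\}$. A vertex of $U'$ has fewer than $d$ neighbors in $I$, so $|U'|>26d$. Also $|D|\le6d<|I|$. Thus $I$ and $U'\cup D$ are proper subsets of $U$, each with more than $24d$ elements. A vertex $v\in I\setminus D$ has exactly $dw_v$ neighbors in $U'$. Consequently
\[
c(I)\le\sum_{v\in I}w_v+\sum_{v\in I}c_v,\qquad
c(U'\cup D)\le|D|+\sum_{v\in I\setminus D}w_v+\sum_{v\in U'}c_v.
\]
The right sides add up to at most $6d+6d+12d$. One of the two sets is therefore admissible, contradicting the choice of $U$.

\emph{Alternative (ii).} Write $I_0,J_0$ for the sets given by the lemma, and put
\[
C_0=\{v\in I_0\cup J_0:w_v=1\text{ or }c_v=1\},\qquad I=I_0\setminus C_0,\qquad J=J_0\setminus C_0.
\]
Then $|C_0|\le24d$, the sets $I$ and $J$ are disjoint, and $I\ne\emptyset$. Let $T_v=N(v)\setminus J_0$ for $v\in I$, and $T_v=N(v)\setminus I_0$ for $v\in J$. Splitting $T_v$ into its parts inside and outside $U$ gives $|T_v|=dw_v+27dc_v$. Hence
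\[
|T_v|<28d,\qquad\sum_{v\in I\cup J}|T_v|\le12d^2+27\cdot12d^2=336d^2.
\]
At most $12d$ vertices outside $I\cup J$ belong to more than $28d$ of the sets $T_v$. Add them to $C_0$ to form $C$, so that $|C|\le36d$.

Apply \eqref{eq::sign} with $\epsilon=1$ on $I$, $\epsilon=-1$ on $J$, and $\epsilon=0$ elsewhere. If $\sigma_{uv}\ne0$, then one of $u,v$ lies in $I\cup J$; and whenever $v$ does, we have $u\in T_v$. So $\sigma$ satisfies the sparsity conditions of Lemma~\ref{lemma::sparse} with $\Delta=28d$ and $e=336d^2$. The matrix $\bar\X$ has $k\ge64d$ rows, and
\[
k^2\ge4096d^2>3808d^2=2e+4\Delta^2.
\]
Thus $\sigma=0$. This says that the rows of $\Omega$ in $I$ are supported on $J\cup C$, and the rows in $J$ on $I\cup C$. Finally, a row in $I$ has more than $100d>|C|$ nonzero entries, so $\Omega_{IJ}\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem::bounds}]
Write $h=h(\G_\B)$. The cone $\CP$ contains every positive semidefinite matrix in $\SG$. It also contains every matrix in $\mathcal S_{\G_\B}$ with zero diagonal, since all the blocks of such a matrix vanish. Lemma~\ref{lemma::criterion} now gives both lower bounds.

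For the upper bound let $d=\gamma+1$, and let $\X$ be generic with $n\ge h+100d$ rows. Suppose that a nonzero $\Omega\in K_\X$ satisfies \eqref{eq::zero}, as every element of $\CP$ does. Take $I,J,C$ from Theorem~\ref{theorem::structure}, and let $\Omega'$ be the principal submatrix on $I\cup J$. It is nonzero and has zero diagonal. By \eqref{eq::zero} it is supported on the edges of $\G_\B$. It is a direct summand of $\Omega_{V\setminus C,V\setminus C}$, so \eqref{eq::project} gives $\bar\X_{\cdot,I\cup J}\,\Omega'=0$. But $\bar\X$ is generic and has at least $h$ rows, which contradicts the definition of $h$. Hence $K_\X\cap\CP=\{0\}$, and Lemma~\ref{lemma::criterion} applies.

Finally let $\delta=\delta(\G_\B)$. The support graph of a nonzero matrix in $\mathcal S_{\G_\B}$ with zero diagonal has a vertex of degree between $1$ and $\delta$. Its column cannot be a relation among generic vectors in $\R^\delta$, so $h\le\delta$. In the other direction, $\G_\B$ has a subgraph with $q$ vertices and at least $\delta q/2$ edges, for some $q\ge1$. If $n<\delta/2$, these edges outnumber the $nq$ equations in $\X\Omega=0$. So $h\ge\delta/2$.
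\end{proof}

\subsection{The examples}

Let $\HH_{c,m}$ have vertex set $C\cup I\cup J$, with $|C|=c$ and $|I|=|J|=m$, and let all pairs be adjacent except those inside $I$ and those inside $J$. We claim that
\begin{equation}\label{eq::piece}
\gamma(\HH_{c,m})\le\rpair(\HH_{c,m})\le c+\lceil2\sqrt m\rceil.
\end{equation}
Let $k=\lceil2\sqrt m\rceil$, and let $\X$ be generic with $c+k$ rows. For any stress $\Omega$, equation \eqref{eq::sign} with $\epsilon=1$ on $I$ and $\epsilon=-1$ on $J$ reads
\[
\sum_{v\in I}\Omega_{vv}\bar x_v\bar x_v^\top=\sum_{v\in J}\Omega_{vv}\bar x_v\bar x_v^\top.
\]
Since $2m\le\binom{k+1}2$, these generic rank one matrices are linearly independent. So the diagonal of $\Omega$ vanishes on $I\cup J$. If $\Omega$ lies in the cone of the pair estimator, \eqref{eq::zero} shows that it is supported on $C\times C$. The columns of $\X_{\cdot C}$ are independent, so $\Omega=0$. This proves \eqref{eq::piece}.

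\begin{proof}[Proof of Proposition~\ref{prop::single}]
The first assertion is \eqref{eq::piece} with $C=\{0\}$. If $n\le m$ and $\X$ is generic, there are vectors $a,a'\in\ker\X$, supported on $\{0\}\cup I$ and $\{0\}\cup J$ respectively, with $a_0=a'_0=1$. Then $\Phi=aa'^\top+a'a^\top$ lies in $K_\X$, and its diagonal is $(2,0,\dots,0)$. Lemma~\ref{lemma::criterion} shows that the \textsc{conspace} objective is unbounded below. The \textsc{concord} objective $-2\sum_v\log\Omega_{vv}+\tr(\Omega S\Omega)$ also tends to $-\infty$ along $\Omega+s\Phi$, since its trace term is constant.
\end{proof}

For Theorem~\ref{theorem::gap} we glue copies of $\HH_{4t,t}$ so that every vertex lies in the clique $C$ of some copy. A stress can then be positive on the whole diagonal, although the copies overlap too little to help each other produce a positive semidefinite stress.

\begin{proof}[Proof of Theorem~\ref{theorem::gap}]
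Let $q=4t+1$. The vertex set is the disjoint union of sets $C_r$ of size $4t$, indexed by $r\in\mathbb Z/q\mathbb Z$. Each unordered pair of indices can be written uniquely as $\{r,r+j\}$ with $1\le j\le2t$. Choose a vertex $v_{\{r,r+j\}}\in C_{r+j}$ for each pair, all distinct, and let $P$ be the set of chosen vertices. Put
\[
I_r=\{v_{\{r,r+j\}}:1\le j\le t\},\qquad J_r=\{v_{\{r,r+j\}}:t<j\le2t\}.
\]
Let $\G_r$ be the copy of $\HH_{4t,t}$ on $V_r=C_r\cup I_r\cup J_r$, and let $\G=\bigcup_r\G_r$. Note that $V_r\cap V_{r'}=\{v_{\{r,r'\}}\}$ for $r\ne r'$.

\emph{The Gaussian rank.} Recall that the \textsc{mle} exists exactly when some positive definite matrix agrees with $S$ on the diagonal and on the edges \citep{dempster}. Let $\X$ be generic with $4t+\lceil2\sqrt t\rceil\ge q$ rows. By \eqref{eq::piece}, each $\G_r$ has such a matrix $\Sigma_r$. Taking a convex combination with $S_{V_rV_r}$, we may choose $\Sigma_r$ as close to $S_{V_rV_r}$ as we wish.

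Let $\mathcal L$ be the graph on $P$ in which two vertices are adjacent if they lie in a common $V_r$. This is the line graph of $K_q$. Place $v_{\{a,b\}}$ at $e_a+e_b\in\R^q$. For a stress of this configuration, coordinate $c$ of the equation at $v_{\{a,b\}}$ reads $\Omega_{ab,ac}+\Omega_{ab,bc}=0$. The three entries on the triangle $ab,ac,bc$ thus have pairwise sums zero, and vanish. Every edge lies in such a triangle, and the diagonal then vanishes as well. Hence $\mathcal L$ has no nonzero stress for generic data with at least $q$ rows. So some positive definite $\Sigma_P$ agrees with $S$ on the diagonal and on the edges of $\mathcal L$.

Each edge of $\mathcal L$ lies in exactly one $V_r$. Replace the corresponding entry of $\Sigma_P$ by that of $\Sigma_r$. If the $\Sigma_r$ are close enough to the $S_{V_rV_r}$, then $\Sigma_P$ remains positive definite. Now take a Gaussian vector on $P$ with covariance $\Sigma_P$. Extend it to each of the disjoint sets $V_r\setminus P$ using the conditional law given $V_r\cap P$ under $\Sigma_r$, independently for different $r$. The resulting covariance matrix is positive definite and agrees with each $\Sigma_r$. It therefore agrees with $S$ on the diagonal and on the edges of $\G$, which proves the bound on $\gamma$.

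\emph{The block rank.} Let $n=5t-b$. Choose a $4t\times b$ matrix $U$ in which every $b$ rows are independent. Let $\Pi$ be a $(4t-b)\times4t$ matrix whose kernel is the column space of $U$. No column of $\Pi$ is zero. Define $\X^0$ by $\X^0_{\cdot C_r}=R_r\Pi$, where the matrices $R_r\in\R^{n\times(4t-b)}$ have independent Gaussian entries. The $t$ columns indexed by $I_r$ come from $t$ different matrices $R_{r'}$ with $r'\ne r$. We may thus fix $\X^0$ so that each $\X^0_{\cdot,C_r\cup I_r}$ has full row rank $n$, and likewise each $\X^0_{\cdot,C_r\cup J_r}$. Both kernels are spanned by the columns of the matrix $U_r$ that equals $U$ on $C_r$ and vanishes elsewhere.

For $\X$ near $\X^0$ these kernels vary continuously. So there are $p\times b$ matrices $A_r$ and $A'_r$ close to $U_r$, supported on $C_r\cup I_r$ and $C_r\cup J_r$ respectively, with $\X A_r=\X A'_r=0$. Then
\[
\Phi=\sum_r\big(A_rA_r'^\top+A'_rA_r^\top\big)\in K_\X.
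\]
At $\X=\X^0$ this matrix is block diagonal with blocks $2UU^\top$, so all its principal submatrices of order at most $b$ are positive definite. The same holds on a neighborhood of $\X^0$. By Lemma~\ref{lemma::criterion}, $\mathrm P_\B$ is unbounded below on this open set of data, and $\rho_\B>5t-b$.
\end{proof}

\section{Certifying existence by linear algebra}\label{section::compute}

The value of $\gamma$ need not be known in order to use Theorem~\ref{theorem::bounds}. Given $\X$, start with the linear space $L=K_\X$. Whenever $\Omega_{vv}$ vanishes on all of $L$, replace $L$ by the subspace on which $\Omega_{uv}=0$ for every $u$ sharing a block with $v$. Each vertex is processed at most once. By \eqref{eq::zero}, $L$ always contains $K_\X\cap\CP$. If the procedure ends with $L=\{0\}$, then $\mathrm P_\B$ has a unique minimizer for these data.

For generic $\X$ with $n\ge h(\G_\B)+100(\gamma+1)$, the procedure does end with $\{0\}$. Otherwise choose a nonzero $\Omega$ in the final space $L$ with $\Omega_{vv}\ne0$ at every $v$ where this entry is not identically zero on $L$. Such an $\Omega$ satisfies \eqref{eq::zero}, and this was ruled out in the proof of Theorem~\ref{theorem::bounds}.

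\begin{thebibliography}{99}

\bibitem[Ben-David(2015)]{bendavid}
E. Ben-David. Sharper lower and upper bounds for the Gaussian rank of a graph. arXiv:1406.4777; \emph{J. Multivariate Anal.}, 139, 2015.

\bibitem[Bernstein(2026)]{bernstein}
D. I. Bernstein. Rigidity theory in statistical inference. arXiv:2601.10864, 2026.

\bibitem[Bernstein et al.(2024)]{bdgnst}
D. I. Bernstein, S. Dewar, S. J. Gortler, A. Nixon, M. Sitharam and L. Theran. Maximum likelihood thresholds via graph rigidity. \emph{Ann. Appl. Probab.}, 34, 2024. arXiv:2108.02185.

\bibitem[Besag(1975)]{besag}
J. Besag. Statistical analysis of non-lattice data. \emph{The Statistician}, 24, 1975.

\bibitem[Blekherman and Sinn(2019)]{bs}
G. Blekherman and R. Sinn. Maximum likelihood threshold and generic completion rank of graphs. \emph{Discrete Comput. Geom.}, 61, 2019.

\bibitem[Bolker and Roth(1980)]{br}
E. D. Bolker and B. Roth. When is a bipartite graph a rigid framework? \emph{Pacific J. Math.}, 90, 1980.

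\bibitem[Connelly(2005)]{connelly}
R. Connelly. Generic global rigidity. \emph{Discrete Comput. Geom.}, 33, 2005.

\bibitem[Dempster(1972)]{dempster}
A. P. Dempster. Covariance selection. \emph{Biometrics}, 28, 1972.

\bibitem[Gross and Sullivant(2018)]{gs}
E. Gross and S. Sullivant. The maximum likelihood threshold of a graph. \emph{Bernoulli}, 24, 2018.

\bibitem[Huang and Ogata(2002)]{ho}
F. Huang and Y. Ogata. Generalized pseudo-likelihood estimates for Markov random fields on lattice. \emph{Ann. Inst. Statist. Math.}, 54, 2002.

\bibitem[Jord\'an(2017)]{jordan}
T. Jord\'an. Extremal problems and results in combinatorial rigidity. In \emph{Proc. 10th Japanese--Hungarian Symposium on Discrete Mathematics and Its Applications}, 2017.

\bibitem[Khare et al.(2015)]{kor}
K. Khare, S.-Y. Oh and B. Rajaratnam. A convex pseudolikelihood framework for high dimensional partial correlation estimation with convergence guarantees. \emph{J. R. Stat. Soc. B}, 77, 2015.

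\bibitem[Lindsay(1988)]{lindsay}
B. G. Lindsay. Composite likelihood methods. \emph{Contemp. Math.}, 80, 1988.

\bibitem[Mader(1972)]{mader}
W. Mader. Existenz $n$-fach zusammenh\"angender Teilgraphen in Graphen gen\"ugend gro{\ss}er Kantendichte. \emph{Abh. Math. Sem. Univ. Hamburg}, 37, 1972.

\bibitem[Peng et al.(2009)]{peng}
J. Peng, P. Wang, N. Zhou and J. Zhu. Partial correlation estimation by joint sparse regression models. \emph{J. Amer. Statist. Assoc.}, 104, 2009.

\bibitem[Roycraft and Rajaratnam(2023)]{rr}
B. Roycraft and B. Rajaratnam. Pseudo-likelihood estimators for graphical models: existence and uniqueness. arXiv:2311.15528, 2023.

\bibitem[Uhler(2012)]{uhler}
C. Uhler. Geometry of maximum likelihood estimation in Gaussian graphical models. \emph{Ann. Statist.}, 40, 2012.

\bibitem[Vill\'anyi(2025)]{villanyi}
S. Vill\'anyi. Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$. \emph{J. Combin. Theory Ser. B}, 173, 2025.

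\bibitem[Whiteley(1989)]{whiteley}
W. Whiteley. A matroid on hypergraphs, with applications in scene analysis and geometry. \emph{Discrete Comput. Geom.}, 4, 1989.

\end{thebibliography}

\end{document}
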